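# Isoperimetry and the Time to Lose Track in Distributed Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $q$ identical stochastic approximations with constant gain $\epsilon$ which average their states through i.i.d. random matrices. If the matrices are doubly stochastic, the asymptotic variance is divided by $q$ on every connected network. We show that the mean time until half of the processors leave a stable point obeys a different law. Assume sub-Gaussian noise and a Lipschitz, dissipative drift with a second stable point which the noise can reach. Then the exponent of this time is bounded above and below by sums, over geometrically growing sets of processors, of the costs of isolating those sets. For bounded degree graphs with independently failing links, the exponent has order $\log q$ on trees and rings, $q^{1-1/d}$ on grids of dimension $d\ge2$, and $q$ on expanders, and it is $O(\sqrt q)$ on planar graphs. These estimates hold for all gains below an inverse power of $q$. For scalar systems on a path or ring we find the leading constant as $\epsilon\to0$. If the two directions of each link fail independently, the small gain exponent stays bounded in $q$ at bounded degree, although the variance can be nearly optimal.

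## 1. Introduction

In [1], Kushner and Yin derived the limit ODE and the asymptotic variance of the decentralized stochastic approximation of Tsitsiklis [2], and used the variance to compare communication strategies. In their Section 7 they suggested that communication has a second benefit, which the variance does not show: it should protect a tracking system from losing track after a burst of noise. Their example was a pair of communicating phase locked loops. They also observed that balanced communication seemed preferable. This paper measures that protection as a function of the size and shape of the network.

With balanced communication, the leading term of the variance does not depend on the network [1], [3], [4]. For one processor, large deviations theory gives escape times of the form $e^{\mathcal E/\epsilon}$ [5], [6]. One might therefore expect $q$ processors to multiply $\mathcal E$ by $q$. This is what happens for bistable diffusions with a strong fixed coupling ([9]; see [10] for a formal treatment of heterogeneous networks).

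With random links the expectation is false. An outage lasting $1/\epsilon$ steps has a probability of the same exponential order as a burst of noise. So a few processors can be cut off and carried by the noise to a wrong stable point. They can then average with a proportionate number of their neighbors, and while the enlarged group is cut off, *the mean dynamics* pull it to the wrong point. The group grows geometrically without further help from the noise. Only its successive boundaries must be paid for. We show that, up to constants and the permitted rate of growth, no way of losing track is cheaper than isolating one set at each scale.

The closest earlier results are those of Bajović and her coauthors [7], [8]. They introduced the cost of an outage across a cut into the large deviations of consensus and of *linear* inference recursions, and showed that it can lower the rate below that of a fusion center. The growth mechanism above needs a nonlinear drift and is absent there. Escape probabilities for rapidly switched systems are bounded in [11]. For binary dynamics on a fixed graph, Montanari and Saberi [12] express the escape exponent through a cutwidth, which is a *maximum* of cuts along a growing sequence of sets. Our chain is not assumed reversible, and the relevant quantity is a *sum* over scales. To our knowledge, the dependence of the escape exponent on the size of a randomly communicating network has not been determined before.

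Section 2 collects some estimates. Sections 3 and 4 prove the lower and upper bounds. Section 5 gives the exact constant for scalar systems on paths and rings, and Section 6 treats one-way messages. Networks are compared in Section 7. The Appendix contains a construction on graphs.

**The algorithm.** Let $V=\{1,\dots,q\}$, $q\ge2$. Processor $i$ has the state $X^i_n\in\mathbb R^r$, and

$$X^i_{n+1}=\sum_j a_{ij}(n)X^j_n+\epsilon\, b(X^i_n,\xi^i_n). \tag{1.1}$$

The $\xi^i_n$ are i.i.d., and $\bar b(x)=Eb(x,\xi)$. The stochastic matrices $A_n=(a_{ij}(n))$ are i.i.d. and independent of the noise. Their diagonal entries, and all their nonzero entries, are at least $\alpha_0>0$.

All processors start at a stable point $\theta$ of $\dot x=\bar b(x)$. Fix $\delta>0$. Track is *lost* at the first time $\tau$ when $|X^i_n-\theta|>\delta$ for at least half of the processors. Put

$$\underline{\mathcal E}=\liminf_{\epsilon\to0}\epsilon\log E\tau,\qquad \overline{\mathcal E}=\limsup_{\epsilon\to0}\epsilon\log E\tau .$$

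**Networks.** A set $S\subset V$ is *closed* at time $n$ if $a_{ij}(n)=0$ for all $i\in S$, $j\notin S$. Define

$$\kappa(S)=-\log P\{S\text{ is closed at time }0\}\in[0,\infty].$$

A *network* is a law for $A_0$ with $\kappa(S)>0$ whenever $\emptyset\ne S\ne V$. It is *balanced* if $A_0$ is doubly stochastic w.p.1. In that case $S$ is closed exactly when its complement is. The *graph* $G$ of a balanced network joins $i$ and $j$ if, with positive probability, $a_{ij}$ and $a_{ji}$ are the only nonzero off-diagonal entries.

A *link model* with parameters $(\Delta,p,\alpha_0)$ is a balanced network of the following kind. The graph is connected and has degrees at most $\Delta$. Its edges are up independently with probability $p\in(0,1)$, and for $i\neq j$, $a_{ij}>0$ exactly when $\{i,j\}$ is up. Then $\kappa(S)=\kappa_0|\partial S|$, where $\kappa_0=-\log(1-p)$ and $\partial S$ is the set of edges leaving $S$.

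**The cost of a network.** For $K>1$, a *$K$-chain* is a sequence of nonempty sets $S_0,\dots,S_\ell=V$ with $|S_{k+1}|\le K|S_k|$. Its *cost* is

$$|S_0|+\sum_{k=0}^{\ell}\kappa(S_k).$$

Let $W_K$ be the least cost of a $K$-chain. It depends only on the isoperimetric profile $m\mapsto\min_{|S|=m}\kappa(S)$, and $1\le W_K\le q$. A chain is *connected* if its sets increase and each induces a connected subgraph of $G$.

Under the conditions on the drift and noise in Sections 2 to 4, we find $c,C>0$ and $K,K'>1$, independent of $q$ and of the balanced network, such that

$$c\,W_K\le\underline{\mathcal E}\le\overline{\mathcal E}\le C\,W_{K'}. \tag{1.2}$$

The lower bound holds for every balanced network. The upper bound holds as written when $G$ is complete, however small the probabilities of the individual links. For other graphs it holds with the minimum restricted to connected chains. We do not claim that the bounds have the same order on every graph, but they do on the trees, rings, grids and expanders of Section 7.

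## 2. Assumptions and Preliminary Estimates

The following two conditions are assumed throughout.

**(C2.1)** *$\bar b$ has a global Lipschitz constant $L$, and for some $\sigma$, $E\exp(|b(x,\xi)-\bar b(x)|^2/\sigma^2)\le2$ for all $x$.*

Call a zero $z$ of $\bar b$ a *sink* if, for some inner product and some $\lambda>0$, $\langle x-z,\bar b(x)\rangle\le-\lambda\langle x-z,x-z\rangle$ near $z$. A stable Jacobian at $z$ is sufficient.

**(C2.2)** *$\theta$ is a sink, and its basin of attraction contains $\{|x-\theta|\le\delta\}$.*

We use coordinates in which $\theta=0$ and its inner product is the usual one. Thus, for some $\rho\in(0,\delta]$,

$$x\cdot\bar b(x)\le-\lambda|x|^2\quad\text{for }|x|\le\rho .$$

**Conventions.** Unless stated otherwise, constants depend only on $b$, the law of $\xi$, and $\delta$. In statements about link models they may also depend on $(\Delta,p,\alpha_0)$, but not on $q$ or $G$. Write

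$$|X|^2=\sum_i|X^i|^2,\qquad\|X\|=\max_i|X^i|,\qquad\operatorname{osc}X=\max_{i,j}|X^i-X^j|.$$

Matrices carry the maximum row sum norm. Let $\bar B(X)=(\bar b(X^i))_i$, $\zeta^i_n=b(X^i_n,\xi^i_n)-\bar b(X^i_n)$ and $\Phi_n=A_{n-1}\cdots A_0$. The state equal to $y$ on $S$ and $0$ elsewhere is $y1_S$.

By (C2.1), the standard bound for centered sub-Gaussian variables, and Schwarz' inequality, $\zeta=b(x,\xi)-\bar b(x)$ satisfies

$$E\exp(u\cdot\zeta+s|\zeta|^2)\le\exp C_0(|u|^2+s),\qquad u\in\mathbb R^r,\quad 0\le s\le 1/(2\sigma^2). \tag{2.1}$$

**An exponential estimate.** For a balanced network let $D=|X|^2-|A_0X|^2$. Then

$$D=\tfrac12\sum_{i,j,k}a_{ij}a_{ik}|X^j-X^k|^2\ \ge\ \alpha_0\sum_{i,j}a_{ij}|X^i-X^j|^2\ \ge\ \alpha_0|A_0X-X|^2. \tag{2.2}$$

**Lemma 2.1.** *Let the network be balanced. Let $F$ have a 1-Lipschitz gradient and satisfy $F(A_0X)\le F(X)-\mu D$ for all $X$, where $0<\mu\le1$. There is a $C_1$, depending also on $\alpha_0$, such that for $\epsilon\le\mu/C_1$,*

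$$\log E_Xe^{[F(X_1)-F(X)]/\epsilon}\le\nabla F(X)\cdot\bar B(X)+2C_0|\nabla F(X)|^2+\log Ee^{-\mu D/2\epsilon}+C_1\epsilon\Big(q+\frac{|X|^2}{\mu}\Big). \tag{2.3}$$

**Proof.** Put $v=\nabla F(X)$ and $v'=\nabla F(A_0X)$. Taylor's formula gives

$$F(X_1)\le F(X)-\mu D+\epsilon v'\cdot(\bar B+\zeta_0)+\epsilon^2(|\bar B|^2+|\zeta_0|^2).$$

By (2.1), the logarithm of the expectation given $A_0$ is at most

$$-\mu D/\epsilon+v'\cdot\bar B+C_0|v'|^2+\epsilon L^2|X|^2+C_0\epsilon q.$$

By (2.2), $|v'-v|^2\le D/\alpha_0$. Hence

$$v'\cdot\bar B\le v\cdot\bar B+\frac{\mu D}{4\epsilon}+\frac{\epsilon L^2|X|^2}{\alpha_0\mu},\qquad C_0|v'|^2\le2C_0|v|^2+\frac{2C_0D}{\alpha_0}.$$

The last term is at most $\mu D/4\epsilon$ if $\epsilon\le\alpha_0\mu/8C_0$. Now average over $A_0$. Q.E.D.

We use the lemma as follows. Suppose that $F(0)=0$, that $F\ge F^*$ whenever track is lost, and that $E_Xe^{F(X_1)/\epsilon}\le e^{F(X)/\epsilon}+\Gamma$ whenever $F(X)<F^*$. Let $\tau'\le\tau$ be the first time that $F(X_n)\ge F^*$. Optional stopping gives $e^{F^*/\epsilon}P\{\tau'\le n\}\le1+\Gamma E\tau'$. Therefore

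$$E\tau\ge(e^{F^*/\epsilon}-1)/\Gamma . \tag{2.4}$$

**Pathwise estimates.** In the rest of this section the network need not be balanced. Define $Z_0=0$, $Z_{n+1}=A_nZ_n+\epsilon\zeta_n$ and $Z_n^*=\max_{k\le n}\|Z_k\|$. Condition on the whole sequence $\mathbf A=(A_k)$. Rows of stochastic matrices have Euclidean norm at most one. So, by (2.1), each scalar coordinate of $Z_k$ has moment generating function at most $\exp(C_0u^2\epsilon^2k)$. Consequently

$$P\{Z_n^*>z\mid\mathbf A\}\le2rqn\,e^{-cz^2/\epsilon^2n},\qquad E[Z_n^*\mid\mathbf A]\le C\epsilon\sqrt{n\log(2qn)}. \tag{2.5}$$

For fixed $T$ and $n\le T/\epsilon$, the last bound tends to zero with $\epsilon\log q$.

Iterating (1.1) gives

$$X_n=\Phi_nX_0+\epsilon\sum_{k<n}A_{n-1}\cdots A_{k+1}\bar B(X_k)+Z_n.$$

Let $y_{k+1}=y_k+\epsilon\bar b(y_k)$. If $S$ is closed at all times before $n$, Gronwall's inequality yields

$$\max_{i\in S}|X^i_n-y_n|\le e^{L\epsilon n}\Big(\max_{i\in S}|X^i_0-y_0|+Z_n^*\Big). \tag{2.6}$$

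Taking $S=V$ and $y_0=0$, and substituting back, we get

$$\|X_n-\Phi_nX_0\|\le(e^{L\epsilon n}-1)\|X_0\|+e^{L\epsilon n}Z_n^* . \tag{2.7}$$

Stochastic matrices do not increase osc, and $\operatorname{osc}\bar B(X)\le L\operatorname{osc}X$. So (2.7) also holds with osc in place of $\|\cdot\|$ and $2Z_n^*$ in place of $Z_n^*$.

**Lemma 2.2.** *Let $\mathcal K$ be a compact subset of the basin of a sink $z$. There is an $\eta_0>0$, and for each $\eta>0$ there are $T,\eta'>0$, such that the following holds for small $\epsilon$ (depending on $\alpha_0$). Suppose that $n\ge T/\epsilon$, that $S$ is closed at all times before $n$, that the $X^i_0$, $i\in S$, are within $\eta_0$ of one point of $\mathcal K$, and that $Z_n^*\le\eta'$. Then $|X^i_n-z|\le\eta$ for all $i\in S$.*

**Proof.** Use the norm attached to $z$, and let the sink inequality hold with constant $\lambda_z$ on the ball of radius $\rho_z$. By compactness, all solutions of the ODE starting in $\mathcal K$ are within $\rho_z/4$ of $z$ at some common time $T_1$. Put $Y=X-Z$ and $d_k=\max_{i\in S}|Y^i_k-z|$. By (2.6) and the convergence of Euler's method, $d_k\le\rho_z$ at $k=\lceil T_1/\epsilon\rceil$ if $\eta_0,\eta',\epsilon$ are small. For $i\in S$,

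$$Y^i_{k+1}-z=a_{ii}\Big[Y^i_k-z+\frac{\epsilon}{a_{ii}}\bar b(Y^i_k)\Big]+\sum_{j\in S,\,j\ne i}a_{ij}(Y^j_k-z)+O(\epsilon\eta').$$

If $d_k\le\rho_z$ and $\epsilon/\alpha_0$ is small, the bracket has norm at most $(1-\lambda_z\epsilon/2a_{ii})d_k$. Thus $d_{k+1}\le(1-\lambda_z\epsilon/2)d_k+C\epsilon\eta'$. For small $\eta'$ this preserves $d_k\le\rho_z$ and gives the assertion. Q.E.D.

Call $t$ a *mixing time* if $E\operatorname{osc}(\Phi_tX)\le\frac14\operatorname{osc}X$ for all $X$. Every network has one. Indeed, $\kappa>0$ and the positive diagonals imply that some $\Phi_n$ has all its entries positive with positive probability.

**Lemma 2.3.** *Let $t$ be a mixing time and $\eta>0$. Suppose that $P_X\{\tau\le n\}\ge\pi$ whenever $\|X\|\le\eta$. If $\epsilon t$ and $\epsilon\log q$ are small (depending on $\eta$ and $\alpha_0$), then $E\tau\le2(n+C_\eta/\epsilon)/\pi$.*

**Proof.** Take $\eta_0$ and $T$ from Lemma 2.2 with $\mathcal K=\{|x|\le\delta\}$. By (2.5) and (2.7), $o_j=\operatorname{osc}X_{jt}$ satisfies

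$$E[o_{j+1}\mid X_{jt}]\le o_j/2+\eta_0/4.$$

So if $o_0\le\eta_0$, then $Eo_j\le\eta_0$ for all $j$. Also, from a value $o$, the set $\{o_j\le\eta_0\}$ is reached after at most $4o/\eta_0$ blocks on average.

Let $N$ be the least multiple of $t$ with $N\ge n+\lceil T/\epsilon\rceil$. A *trial* starts with $\operatorname{osc}X\le\eta_0$, runs for $N$ steps, and then continues in blocks of $t$ steps until $\operatorname{osc}X\le\eta_0$ again. Its mean length is at most $N+4t$.

If a trial starts before $\tau$, some processor is in $\mathcal K$. By Lemma 2.2 with $S=V$, we then have $\|X\|\le\eta$ after $\lceil T/\epsilon\rceil$ steps, with probability at least $1/2$. So each such trial contains $\tau$ with conditional probability at least $\pi/2$. Hence $E\tau\le2(N+4t)/\pi$. Q.E.D.

## 3. Holding Track: The Lower Bound

We add a dissipativity condition, decreasing $\lambda$ if necessary.

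**(C3.1)** *There is an $R$ such that $x\cdot\bar b(x)\le-\lambda|x|^2$ for $|x|\ge R$.*

For a link model, let $h=\min_{0<|S|\le q/2}|\partial S|/|S|$ be the Cheeger constant of $G$.

**Theorem 3.1.** *Assume (C2.1), (C2.2) and (C3.1). There are $c>0$ and $K>1$ such that $\underline{\mathcal E}\ge cW_K$ for every balanced network. For link models,*

$$\epsilon\log E\tau\ge cW_K\qquad\text{whenever }\epsilon\le ch^2 .$$

**Remark.** The proof follows the energy $M=|X|^2$. Its drift is negative unless about $M$ processors are far from $\theta$. In that case either these processors are isolated, which is improbable, or communication destroys energy.

**Proof.** *Part 1. Two cases.* Rescale $x$ so that $\rho=2$, and take $R\ge2$. With $C_2=(L+\lambda)R^2$,

$$x\cdot\bar b(x)\le-\lambda|x|^2+C_21_{\{|x|>2\}} .$$

Let $a=\lambda/2C_2$ and $U_s=\{i:|X^i|>s\}$. According as $|U_2|\le aM$ or $|U_2|>aM$, we have

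$$X\cdot\bar B(X)\le-\lambda M/2 \tag{3.1}$$

or

$$M>4\quad\text{and}\quad aM\le|U_s|\le M\ \text{ for all }s\in[1,2]. \tag{3.2}$$

*Part 2. The Liapunov function.* For $k\ge0$ let $m_k=2^{-k}q$. For $k\ge1$, let $J_k$ be the smallest of $m_k$ and the numbers $\kappa(S)$ with

$$am_k/2\le|S|\le\min(2m_k,q/2).$$

Put $w(m_k)=J_k/m_k$ for $k\ge1$. Interpolate linearly, keep $w$ constant to the right of $q/2$, and set $w(0)=1$. Then $w=1$ near zero, $w\le1$, $w_*=\min w>0$, and $M|w'(M)|\le2$.

Suppose that $m_{k+1}\le M\le m_k$, $k\ge1$, and $aM\le|S|\le M$. Then $S$ competes in both $J_k$ and $J_{k+1}$. Thus

$$\kappa(S)\ge Mw(M)/2\qquad\text{if }0<aM\le|S|\le M\le q/2. \tag{3.3}$$

For a constant $\beta\le1/10$, chosen below, define

$$F(X)=\beta\int_0^{|X|^2}w,\qquad F^*=\beta\int_0^{q/2}w,\qquad\mu=\beta w_* .$$

The gradient $\nabla F=2\beta w(M)X$ has Lipschitz constant at most $10\beta$, and $F(A_0X)\le F(X)-\mu D$. So Lemma 2.1 applies. Also $F<F^*$ exactly when $M<q/2$, whereas $M\ge2q$ when track is lost.

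Let $k^*$ be the first $k\ge1$ with $J_k=m_k$. For $1\le k<k^*$, choose a set $S^{(k)}$ attaining $J_k$, and let $S^{(0)}=V$. Then $S^{(k^*-1)},\dots,S^{(0)}$ is a $K$-chain with $K=8/a$. Its first set has at most $4m_{k^*}=4J_{k^*}$ elements, so $W_K\le4\sum_kJ_k$. The integral of $w$ over $[m_{k+1},m_k]$ is at least $J_k/4$. Hence

$$F^*\ge\beta W_K/16,\qquad F^*\ge\mu q/2. \tag{3.4}$$

*Part 3. The effect of communication.* We claim that if (3.2) holds and $M<q/2$, then

$$\log Ee^{-\mu D/2\epsilon}\le-c_0Mw(M). \tag{3.5}$$

For a general balanced network this holds with $c_0=1/4$ for all small $\epsilon$. For a link model it holds with $c_0=p/8\kappa_0$ when $\epsilon\le c\mu^2$.

In the general case, $(1,2)$ contains an open interval of length $1/(q+1)$ which contains no $|X^i|$. Take $s$ in it. If $U_s$ is not closed, then $D\ge\alpha_0^2/(q+1)^2$ by (2.2). So, by (3.3),

$$Ee^{-\mu D/2\epsilon}\le e^{-Mw(M)/2}+\exp\Big(-\frac{\mu\alpha_0^2}{2\epsilon(q+1)^2}\Big).$$

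Since $Mw(M)\in[w_*,q/2]$, this gives (3.5), uniformly in $X$.

For a link model, truncate each $|X^i|$ to $[1,2]$, and let $v_e\in[0,1]$ be the absolute difference of the truncated values across the edge $e$. At most $\Delta|U_1|\le\Delta M$ of the $v_e$ are nonzero. By (3.3),

$$\sum_ev_e=\int_1^2|\partial U_s|\,ds\ge\frac{Mw(M)}{2\kappa_0}.$$

By (2.2), $D\ge\alpha_0^2\sum_{e\text{ up}}v_e^2$. Put $u=\mu\alpha_0^2/2\epsilon$. We use the independence of the edges, together with $1-e^{-x}\ge\frac12\min(1,x)$ and $\min(1,uv_e^2)\ge v_e-1/(4u)$. They give

$$\log Ee^{-\mu D/2\epsilon}\le-\frac p2\sum_e\min(1,uv_e^2)\le-\frac p2\Big(\frac{Mw(M)}{2\kappa_0}-\frac{\Delta M}{4u}\Big).$$

This proves (3.5) when $u\ge\Delta\kappa_0/w_*$, which holds for $\epsilon\le c\mu^2$.

*Part 4. Conclusion.* Choose

$$\beta=\min\{1/10,\ \lambda/16C_0,\ c_0/(2L+\lambda)\}.$$

Let $M<q/2$ and write $w=w(M)$. The second term on the right of (2.3) is at most $\beta\lambda wM/2$. Under (3.1), the first term is at most $-\beta\lambda wM$ and the third is nonpositive. Under (3.2), the first is at most $2\beta LwM$ and the third is at most $-c_0wM$. In both cases the three terms sum to at most $-\lambda\mu M/2$. Thus, if $\epsilon/\mu^2$ is small,

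$$\log E_Xe^{[F(X_1)-F(X)]/\epsilon}\le-\lambda\mu M/4+C_1\epsilon q .$$

The right side is nonpositive unless $M\le4C_1\epsilon q/\lambda\mu$. In that event, again for small $\epsilon/\mu^2$,

$$F(X)+C_1\epsilon^2q\le\mu q/4\le F^*/2.$$

So (2.4) holds with $\Gamma=e^{F^*/2\epsilon}$. Since $F^*/\epsilon\ge4$, we get $E\tau\ge e^{F^*/4\epsilon}$, and (3.4) gives the bound.

For a link model, $w_*\ge\min(1,a\kappa_0h/2)\ge ch$. All the restrictions on $\epsilon$ therefore follow from $\epsilon\le ch^2$. Q.E.D.

## 4. Losing Track: The Upper Bound

We say that *the noise can steer to $y$* if there is an $\eta_1\in(0,1)$ such that

$$P\{v\cdot b(x,\xi)\ge\eta_1,\ |b(x,\xi)|\le1/\eta_1\}\ge\eta_1 \tag{4.1}$$

for every unit vector $v$ and every $x$ within $\eta_1$ of the segment $[0,y]$. Additive nondegenerate Gaussian noise can steer to any point. So can the noise of a scalar algorithm with steps $\pm\epsilon$, if both signs have probabilities bounded below.

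**(C4.1)** *There is a second sink $\theta'$, and the noise can steer to $\theta'$.*

Fix any $K'>1$ for which the segment $\mathcal K'=[\theta'/K'^2,\theta']$ lies in the basin of $\theta'$. Constants may depend on this choice.

**Theorem 4.1.** *Assume (C2.1), (C2.2) and (C4.1), and let the network be balanced.*

*(a) If there is a connected $K'$-chain of cost $W$, then $\overline{\mathcal E}\le CW$. For a link model, let $g\le1$ be a lower bound for the nonzero Laplacian eigenvalues of the subgraphs induced by the sets of the chain. Then*

$$\epsilon\log E\tau\le CW\qquad\text{whenever }\epsilon\le cg/\log q .$$

*(b) If $G$ is complete, then $\overline{\mathcal E}\le CW_{K'}$.*

Atypical noise is needed only in the following lemma.

**Lemma 4.2.** *Suppose that the noise can steer to $y\ne0$. Let $\|X_0\|\le\eta\le\eta_1$ and $n_0=\lceil2|y|/\eta_1\epsilon\rceil$, and let $\epsilon\log q$ be small, depending on $\eta$. There is a $C_3$, independent of $\eta$, such that for every network and every $S$,*

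$$P\Big\{\max_{i\in S}|X^i_{n_0}-y|\le\eta\Big\}\ge e^{-C_3(|S|+\kappa(S))/\epsilon}.$$

*If the network is balanced, then $P\{\|X_{n_0}-y1_S\|\le C_3\eta\}$ is at least half of this bound.*

**Proof.** Condition on matrices for which $S$ is closed for $n_0$ steps. They have total probability $e^{-n_0\kappa(S)}$. Let $z_n=ny/n_0$, so that $|z_{n+1}-z_n|\le\epsilon\eta_1/2$.

Suppose that $|X^i_n-z_n|\le\eta$ on $S$. For $i\in S$, the vector $u=(A_nX_n)^i-z_n$ has $|u|\le\eta$. Require the event in (4.1) for $b=b(X^i_n,\xi^i_n)$, with $v=-u/|u|$ (any unit $v$ if $u=0$). If $|u|\ge\eta/2$, then for small $\epsilon$,

$$|u+\epsilon b|^2\le|u|^2-2\epsilon\eta_1|u|+\epsilon^2/\eta_1^2\le(|u|-\epsilon\eta_1/2)^2 .$$

If $|u|<\eta/2$, then $|u+\epsilon b|\le\eta/2+\epsilon/\eta_1\le\eta-\epsilon\eta_1/2$. In either case $|X^i_{n+1}-z_{n+1}|\le\eta$. All the requirements are met with probability at least $\eta_1^{n_0|S|}$. This proves the first assertion.

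In the balanced case the complement of $S$ is also closed. Given the matrices, it evolves independently of $S$. By (2.5) and (2.6), it ends within $2e^{L\epsilon n_0}\eta$ of zero with probability at least $1/2$. Q.E.D.

**Proof of Theorem 4.1.** *Part 1. Conversion of a set.* Let $\eta_0$ serve in Lemma 2.2 both for $\theta$ with $\{|x|\le\delta\}$ and for $\theta'$ with $\mathcal K'$. Note that $|\theta'|>\delta$. Fix $\eta>0$ smaller than each of $\eta_1$, $\eta_0/3$, $\eta_0/C_3$ and $|\theta'|-\delta$. We use two terms:

- $S$ is *converted* if $\|X-\theta'1_S\|\le\eta$.
- $S$ is *prepared* if $\|X-y1_S-y'1_{V\setminus S}\|\le\eta_0$ for some $y\in\mathcal K'$ and $|y'|\le\delta$.

Track is lost when $V$ is converted.

Suppose that $S$ is prepared, and require it to be closed for $\lceil T/\epsilon\rceil$ steps. Apply Lemma 2.2 to $S$ and to its complement, and use (2.5). We find that $S$ becomes converted with probability at least $\frac12e^{-C\kappa(S)/\epsilon}$.

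Starting from $\|X\|\le\eta$, Lemma 4.2 prepares the first set of a chain. It remains to pass from a converted set $S$ to a prepared successor $S'$.

*Part 2. Nested sets.* Let $S\subset S'$, where $S'$ is connected, $\kappa(S')<\infty$ and $|S'|\le K'^2|S|$. Condition on $S'$ being closed for $t$ steps. The matrices remain i.i.d., and they preserve the space of scalar vectors $z$ which are supported on $S'$ and sum to zero. By (2.2) and connectedness, $E|A_0z|^2\le(1-g')|z|^2$ on this space, for some $g'>0$. For a link model we can take $g'=\alpha_0^2pg$.

Let $\Pi$ denote uniform averaging on $S'$. Estimating each column of the $S'$ block gives

$$E\big\|\Phi_t|_{S'}-\Pi\big\|\le q(1-g')^{t/2}. \tag{4.2}$$

Take $t=\lceil C\log q/g'\rceil$, so that this is at most $\min(1/8,\eta/(4|\theta'|))$. For $S'=V$, such a $t$ is a mixing time. If $\epsilon t$ and $\epsilon\log q$ are small, then (2.5), (2.7) and (4.2) show that, with conditional probability at least $1/2$,

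$$\big\|X_t-(|S|/|S'|)\,\theta'1_{S'}\big\|\le3\eta .$$

So $S'$ is prepared with probability at least $\frac12e^{-\kappa(S')/\epsilon}$.

*Part 3. Proof of (a).* We *thin* the chain: as long as some $k$ has $|S_{k+1}|\le K'|S_{k-1}|$, delete $S_k$. Afterwards the sizes grow by a factor greater than $K'$ in every two steps, so $\ell\le C\log q$.

By Parts 1 and 2, $V$ is converted within $C(\ell+1)/\epsilon$ steps with probability at least $4^{-\ell-1}e^{-CW/\epsilon}$. Since $W\ge1$ and $\epsilon\log q\le1$, Lemma 2.3 gives $\epsilon\log E\tau\le CW$. For a link model, all the smallness conditions follow from $\epsilon\le cg/\log q$.

*Part 4. Proof of (b).* The sets of an optimal chain may be disjoint, so the error has to be moved with little loss. Choose a constant $m_*$ such that

$$m-\sqrt m\ge m/K'\quad\text{and}\quad|\theta'|\le\delta\sqrt m\,(1-1/K')\qquad\text{for }m\ge m_* .$$

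Modify an optimal chain in three steps.

1. Keep only the sets which are larger than all their predecessors.
2. Begin with the first set of size at least $m_*$, or with $V$ if there is none.
3. After the first set of size at least $q/K'^2$, go directly to $V$.

The cost rises by at most $K'm_*$, and Part 2 covers the passage to $V$. Every other passage, from $S$ to $S'$, has

$$m_*\le|S|<|S'|\le K'|S|<q/K' .$$

For these we use the classical device of countercurrent heat exchange (see [13]). List $S\setminus S'$ as $u_1,\dots,u_n$, and choose distinct $v_1,\dots,v_n$ in $S'\setminus S$. Starting from the vector $1_S$, average the pairs $(u_i,v_j)$ in lexicographic order. The common value $x_{ij}$ after $u_i$ meets $v_j$ satisfies

$$x_{ij}=\tfrac12(x_{i,j-1}+x_{i-1,j}),\qquad x_{i0}=1,\quad x_{0j}=0 .$$

Thus $x_{in}=P\{N<i\}$, where $N$ counts the tails before the $n$th head of a fair coin. Since $N$ has mean $n$ and variance $2n$, the mass left outside $S'$ is

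$$\sum_{i\le n}x_{in}=E(n-N)^+=\tfrac12E|N-n|\le\sqrt n .$$

Now average within $S'$ and within its complement. The result is $s1_{S'}+s'1_{V\setminus S'}$. By the choice of $m_*$, we have $K'^{-2}\le s\le1$ and $s'|\theta'|\le\delta$.

Because $G$ is complete, each pair average is a limit of powers of a matrix in the support of $A_0$. The average over a set is a limit of products of pair averages. So for some $t$, with a positive probability independent of $\epsilon$, $\Phi_t$ is within $\eta/|\theta'|$ of the linear map just described. By (2.7), $S'$ is then prepared with a probability which stays bounded below as $\epsilon\to0$. The proof ends as in Part 3. Q.E.D.

Theorems 3.1 and 4.1 together give (1.2).

## 5. Scalar Systems: The Exact Constant

Let $r=1$. We replace (C3.1) and (C4.1) by the following condition.

**(C5.1)** *The number $\gamma=\sup_{x\ne0}\bar b(x)/x$ is positive and is attained at a point $y^*$ to which the noise can steer.*

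**Theorem 5.1.** *Assume (C2.1), (C2.2) and (C5.1), and let the network be balanced. Let $0<\kappa_*<\infty$, and allow $C$ to depend on $\kappa_*$.*

*(a) If $\kappa(S)\ge\kappa_*$ whenever $\emptyset\ne S\ne V$, then $\underline{\mathcal E}\ge(\kappa_*/\gamma)\log q-C$.*

*(b) If each set $S_m=\{1,\dots,m\}$ is connected in $G$ and has $\kappa(S_m)\le\kappa_*$, then $\overline{\mathcal E}\le(\kappa_*/\gamma)\log q+C$.*

*In particular, for a link model on a ring, both $\underline{\mathcal E}$ and $\overline{\mathcal E}$ equal*

$$\frac{2\kappa_0}{\gamma}\log q+O(1). \tag{5.1}$$

*On a path the same holds without the factor 2.*

**Proof.** *Part 1. A family of Liapunov functions.* Let $\nu=\min(1/2,\lambda/8C_0)$ and $u_+=\nu\rho/4$. For $0<u\le u_+$, use Huber's convex function

$$\psi_u(x)=\max_{|v|\le u}\Big(vx-\frac{v^2}{2\nu}\Big).$$

It satisfies $\psi_u'(x)=\operatorname{sgn}(x)\min(\nu|x|,u)$ and $\partial_u\psi_u(x)=(|x|-u/\nu)^+$.

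Put $H(x,v)=v\bar b(x)+2C_0v^2$. The first two terms on the right of (2.3) equal $\sum_iH(X^i,\partial_iF)$. By the choice of $\nu$,

$$H(x,sx)\le-s\lambda x^2/2\qquad\text{for }|x|\le\rho,\ 0\le s\le2\nu. \tag{5.2}$$

For $|x|>\rho$ we have $H(x,\psi_u'(x))\le u\gamma|x|+2C_0u^2$ and $|x|-u/\nu\ge\rho/2$. So, with $C_4=2(\gamma/\nu+2C_0)/\rho$,

$$H(x,\psi_u'(x))\le u(\gamma+C_4u)\,\partial_u\psi_u(x)\qquad\text{for all }x. \tag{5.3}$$

Let $u_-=8\kappa_*/(\gamma\rho q)$. We can suppose that $u_-<u_+$, since otherwise $q$ is bounded and (a) is trivial. For $0<k<\kappa_*$ and $0<\mu\le\nu/2$, define

$$I(u)=\int_u^{u_+}\frac{k\,ds}{s(\gamma+C_4s)},\qquad F_u(X)=\sum_i\psi_u(X^i)+\mu|X|^2+I(u),\qquad F=\min_{u_-\le u\le u_+}F_u .$$

Then $F(0)=0$, and $F^*=I(u_-)$ is at least $(k/\gamma)\log q-C$. By Jensen's inequality, each $F_u$ satisfies the hypotheses of Lemma 2.1.

*Part 2. Proof of (a).* Let $F(X)<F^*$, and let $u$ attain the minimum at $X$. Then $u>u_-$, so $\partial_uF_u(X)\le0$. That is,

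$$\sum_i(|X^i|-u/\nu)^+\le\frac{k}{u(\gamma+C_4u)}<\frac{\rho q}{8}. \tag{5.4}$$

Since $u/\nu\le\rho/4$, fewer than $q/2$ processors have $|X^i|\ge\rho/2$. In particular track is not lost. Also, $X$ lies in a bounded set which does not depend on $\mu$. Because $F(X_1)\le F_u(X_1)$ and $F(X)=F_u(X)$, we can bound the increment of $F$ by applying (2.3) to $F_u$.

Suppose first that some $|X^i|>\rho$. By (5.3) and (5.4), the first two terms of (2.3) sum to at most $k+O(\mu)$, where $q$ is now fixed. The interval $(\rho/2,\rho)$ contains a gap of length $\rho/(2q+2)$ in the values $|X^j|$, with processors on both sides. As in the proof of (3.5), the third term is at most $-\kappa_*+o(1)$, uniformly in $X$. Choosing first $\mu$ and then $\epsilon$ small makes the right side of (2.3) negative.

Suppose next that $\|X\|\le\rho$. Then $\partial_iF_u=s_iX^i$ with $2\mu\le s_i\le2\nu$. By (5.2), the right side of (2.3) is at most $-\lambda\mu|X|^2+O(\epsilon)$. This is negative unless $|X|^2=O(\epsilon)$, and in that event $F(X)\le F_{u_+}(X)=O(\epsilon)$.

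Thus (2.4) holds with a $\Gamma$ independent of $\epsilon$, and $\underline{\mathcal E}\ge F^*$. Let $k\uparrow\kappa_*$.

*Part 3. Proof of (b).* By symmetry take $y^*>0$. Then $y^*>\delta$ by (C2.2). Let $m_0=\lceil L/\gamma\rceil$. If $q\le m_0$, use Lemma 4.2 with $S=V$, followed by Lemma 2.3. Otherwise, Lemma 4.2 takes any state with $\|X\|\le\eta$ to within $C_3\eta$ of $y^*1_{S_{m_0}}$, with probability at least $e^{-C/\epsilon}$.

We now add one processor at a time. Suppose that the state is near $y^*1_{S_m}$, where $m_0\le m<q$. By (4.2) and (2.7), it is brought near $\frac m{m+1}y^*1_{S_{m+1}}$ with a probability bounded below as $\epsilon\to0$. On the interval $[\frac m{m+1}y^*,y^*]$ we have $\bar b\ge y^*(\gamma-\frac L{m+1})>0$. So the ODE crosses this interval in a time

$$t_m\le\frac1{\gamma(m+1)-L}\le\frac1{\gamma(m+1-m_0)} .$$

Require $S_{m+1}$ to be closed for $\lceil t_m/\epsilon\rceil$ steps. By (2.5) and (2.6), the state is then near $y^*1_{S_{m+1}}$ with conditional probability at least $1/2$.

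Each stage adds at most $C\eta$ to the error and multiplies it by a bounded factor. Take $\eta$ so small, depending on $q$, that the final error is less than $y^*-\delta$. Since $\sum_mt_m\le(1+\log q)/\gamma$, track is lost within $O(1/\epsilon)$ steps with probability at least

$$c'\exp\Big(-\frac{(\kappa_*/\gamma)\log q+C}{\epsilon}\Big),$$

where $c'>0$ does not depend on $\epsilon$. Lemma 2.3 gives (b).

On a ring, both hypotheses hold with $\kappa_*=2\kappa_0$. On a path they hold with $\kappa_*=\kappa_0$. Q.E.D.

## 6. One-Way Communication

Say that $j$ can *send alone* to $i$ if, with positive probability, $a_{ij}$ is the only nonzero off-diagonal entry of $A_0$. This occurs when a message can arrive while the reply is lost.

**Theorem 6.1.** *Assume (C2.1) and (C2.2), and suppose that the noise can steer to some $y$ with $|y|>\delta$. Suppose that every processor can be reached from processor 1 along a path on which each processor can send alone to the next. Then*

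$$\overline{\mathcal E}\le C\big(1+\kappa(\{1\})\big).$$

**Proof.** We can suppose that $\kappa(\{1\})<\infty$. Choose $\eta\le\eta_1$ with $3\eta<|y|-\delta$, and let $\|X_0\|\le\eta$. By Lemma 4.2, $|X^1_{n_0}-y|\le\eta$ with probability at least $\pi=e^{-C_3(1+\kappa(\{1\}))/\epsilon}$. By (2.5) and (2.6), there is an $R'$, independent of $\epsilon$, such that $P\{\|X_{n_0}\|>R'\}\le\pi/2$ for small $\epsilon$.

Take a spanning tree of one-way links rooted at 1. Working outward from the root, let each parent send alone to each child many times. With a positive probability independent of $\epsilon$, the product of the matrices is within $\eta/R'$ of the matrix which copies $X^1$ to every processor. By (2.7), all processors then end within $3\eta$ of $y$, with conditional probability at least $1/2$. Apply Lemma 2.3. Q.E.D.

**Comparison with the variance.** Let $(\phi_1,\dots,\phi_q)$ be the common row of $\lim_n\Phi_n$. For scalar systems, [1, (6.18)] identifies $q\sum_iE\phi_i^2$ as the ratio of the asymptotic variance to that of a central processor using all the observations. The ratio is one for every balanced network.

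Now extend the two-processor scheme of [1, Section 7] to a connected graph with degrees at most $\Delta$. For each *ordered* pair of neighbors, independently, let $a_{ij}=\omega$ with probability $p\in(0,1)$ and $a_{ij}=0$ otherwise. Here $0<\omega<1/\Delta$.

**Corollary 6.2.** *For this scheme, under the conditions on the drift and noise in Theorem 6.1,*

$$q\sum_iE\phi_i^2\le1+\frac{\omega}{1-\omega\Delta},\qquad\overline{\mathcal E}\le C(1+\Delta\kappa_0).$$

**Proof.** The second bound is Theorem 6.1. The first follows by the argument of Frasca and Hendrickx [14], which we recall.

For $x\in\mathbb R^q$ let $s(x)=\sum_ix_i$, and let $Q$ be the sum of $(x_i-x_j)^2$ over ordered pairs of neighbors. The increment $s(A_0x)-s(x)$ has mean zero and variance at most $\omega^2pQ$. Since $EA_0$ is doubly stochastic, the computation in (2.2) gives $E|A_0x|^2\le|x|^2-(1-\omega\Delta)\omega pQ$. Hence

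$$s(\Phi_nx)^2+\frac{\omega}{1-\omega\Delta}|\Phi_nx|^2$$

is a supermartingale. Let $x$ be the $i$th unit vector. Then $s(\Phi_nx)\to q\phi_i$, so $q^2E\phi_i^2\le1+\omega/(1-\omega\Delta)$. Sum over $i$. Q.E.D.

Thus unanswered messages can cost arbitrarily little in variance while removing all growth of the exponent with $q$, even on an expander. This is a much stronger reason for the balanced communication recommended in [1].

## 7. Comparison of Networks and Discussion

In the next two corollaries we assume (C2.1), (C2.2), (C3.1) and (C4.1).

**Corollary 7.1.** *For link models with fixed $(\Delta,p,\alpha_0)$, the estimates in Table 1 hold. The constants in the last line also depend on $h_0$.*

| Graph | $\epsilon\log E\tau$ | Range of gains |
|---|---|---|
| any connected graph | $\ge c\log q$ | $\epsilon\le c/q^2$ |
| any tree, or a ring | $\asymp\log q$ | $\epsilon\le c/(q^2\log q)$ |
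| any planar graph | $\le C\sqrt q$ | $\epsilon\le c/(q^2\log q)$ |
| grid $\{1,\dots,N\}^d$, $d\ge2$ | $\asymp q^{1-1/d}$ | $\epsilon\le c/(N^2\log N)$ |
| expander, $h\ge h_0>0$ | $\asymp q$ | $\epsilon\le c/\log q$ |

*Table 1. The exponent of the mean time to lose track. The variance ratio is one in every line.*

**Proof.** A $K$-chain with $|S_0|=m$ contains at least $\log_K(q/m)$ proper subsets of $V$. So

$$W_K\ge\min_m\,[m+\kappa_0\log_K(q/m)]\ge c\log q.$$

Also, a $K$-chain either has $|S_0|>q/2$ or contains a set with $q/2K\le|S|\le q/2$. So

$$W_K\ge\min(q/2,\ \kappa_0hq/2K).$$

We have $h\ge2/q$ always, and $h\ge c/N$ on the grid [15]. Theorem 3.1 now gives all the lower bounds.

For the upper bounds we apply Theorem 4.1(a). Every connected graph on at most $q$ vertices has spectral gap at least $q^{-2}$. For trees and planar graphs, use the chains constructed in the Appendix.

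On a ring, take nested arcs of all lengths above a constant, and thin this chain. Its cost is $O(\log q)$. On the grid do the same with the cubes $\{1,\dots,n\}^d$. They have boundaries at most $dn^{d-1}$ and gaps at least $c/N^2$, so the cost is $O(N^{d-1})$.

On an expander use the chain consisting of $V$ alone. Its cost is $q$, and the gap is at least $h^2/2\Delta$ by Cheeger's inequality. Q.E.D.

**The price of fewer messages.** The variance ratio of a balanced network is one however rarely it communicates. The exponent, in contrast, is limited by the traffic.

**Corollary 7.2.** *Consider a balanced network in which the pairs $\{i,j\}$ are linked independently, with probabilities $0<p_{ij}\le1/2$, and $a_{ij}>0$ exactly when $i=j$ or the pair is linked. Let $\Lambda=\sum_{i<j}p_{ij}$ be the mean number of exchanges per step. Then*

$$\overline{\mathcal E}\le C\min(q,1+\Lambda).$$

*If the $p_{ij}$ are all equal, then also $\underline{\mathcal E}\ge c\min(q,1+\Lambda)$.*

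**Proof.** Here $G$ is complete, and $\kappa(S)$ lies between $\sum_{i\in S,j\notin S}p_{ij}$ and twice this sum. Averaging over the sets of size $m$ shows that one of them has $\kappa(S)\le4\Lambda m/q$. Geometrically increasing sizes give $W_{K'}\le C(1+\Lambda)$, and always $W_{K'}\le q$.

If the $p_{ij}$ are equal, every set with $q/2K\le|S|\le q/2$ has $\kappa(S)\ge\Lambda/2K$. Thus $W_K\ge\max\{1,\min(q/2,\Lambda/2K)\}$. Apply Theorems 3.1 and 4.1(b). Q.E.D.

**Why the growth ratio must depend on the drift.** No function of the network alone gives the order of the exponent for all drifts. To see this, fix a drift and noise satisfying our conditions, let $K$ be as in Theorem 3.1, and take an integer $B>2K$. Divide the processors into blocks of sizes $1,B,\dots,B^\ell$. Link pairs independently and symmetrically, with $-\log(1-p_{ij})$ equal to $q$ within blocks and to $q^{-2}$ between blocks.

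A set which splits a block has $\kappa\ge q$. A $K$-chain made of unions of blocks must contain the largest block from the start. So $W_K\ge q/2$, and the exponent has order $q$.

On the other hand, the unions of the first $j$ blocks form a $(B+1)$-chain of cost at most $\ell+1$. Take a second, scalar, bistable drift with Gaussian noise, whose unstable zero lies in $(0,\theta'/(B+1)^2)$. For it we may use $K'=B+1$. On the same networks its exponent is $O(\log q)$.

**An example.** Consider a ring of first order phase locked loops which average their unwrapped phases over failing links. The phase error has $b(x,\xi)=-\sin x+\xi$, with $\xi$ Gaussian, and we take $\delta<\pi$. Theorem 5.1 applies with

$$\gamma=\max_{x\ne0}\Big(-\frac{\sin x}{x}\Big)\approx0.2172.$$

The exponent of the mean time to a collective loss of lock is therefore given by (5.1), with $2/\gamma\approx9.21$. Its leading term does not involve the noise variance. In a large ring at small gain, better receivers change only the $O(1)$ term, while better links change the coefficient of $\log q$.

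## Appendix. Connected Chains from Separators

Say that $G$ has *separators of order $\alpha$* if there is an $s$ with the following property. In every induced subgraph with $m$ vertices, carrying any nonnegative vertex weights, one can delete at most $sm^\alpha$ vertices so that each remaining component has at most $2/3$ of the total weight. Trees have separators of order $0$, obtained by deleting a centroid. Planar graphs have separators of order $1/2$, by the theorem of Lipton and Tarjan [16].

**Lemma A.1.** *Let $G$ be connected, with degrees at most $\Delta$ and separators of order $\alpha\in[0,1)$. For each $K>1$ there is a connected $K$-chain with $|S_0|+\sum_k|\partial S_k|$ at most $Cq^\alpha$ if $\alpha>0$, and at most $C\log q$ if $\alpha=0$. Here $C$ depends only on $\Delta,s,\alpha,K$.*

**Proof.** Let $\eta=\min(1/12,(K-1)/3)$. Let $S$ be connected, with $m=|S|\ge1/\eta$. Give $i\in S$ the weight

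$$\frac1m+\frac{e_i}{\max(1,|\partial S|)},$$

where $e_i$ counts the edges of $\partial S$ at $i$. The total weight is at most 2. A bounded number of applications of the hypothesis gives a set $Y$ of at most $Cm^\alpha$ vertices such that every component of $S\setminus Y$ has weight at most $\eta$.

Call these components, and the single vertices of $Y$, *pieces*. Each piece has at most $\eta m$ vertices and meets at most $\eta|\partial S|+\Delta$ edges of $\partial S$. At most $\Delta|Y|$ edges join different pieces.

Take a spanning tree of the adjacency graph of the pieces. It has a piece $P$ whose removal leaves branches with at most $m/2$ vertices of $S$ each. These branches can be put in two groups with at most $2m/3$ vertices each. Adding $P$ to either group gives a connected set whose size is between $m/3$ and $3m/4$. One of the two sets, say $S'$, meets at most $\frac12((1+\eta)|\partial S|+\Delta)$ edges of $\partial S$. Hence

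$$|\partial S'|\le\tfrac23|\partial S|+Cm^\alpha . \tag{A.1}$$

Pass from $S'$ to $S$ by adding the missing pieces one at a time along the tree. The sets stay connected, successive sizes have ratio at most $1+3\eta\le K$, and every boundary has at most $|\partial S|+Cm^\alpha$ edges. After thinning, only a bounded number of these sets remain.

Start with $S=V$, and repeat the passage from $S$ to $S'$ until the size is below $1/\eta$. The successive sizes satisfy $m_j\le(3/4)^jq$. By (A.1), the boundaries of all the sets used sum to at most $C\sum_jm_j^\alpha$. Listing these sets in increasing order gives the chain. Q.E.D.

## References

[1] H. J. Kushner and G. Yin, "Asymptotic properties of distributed and communicating stochastic approximation algorithms," LCDS Report 86-11, Brown University, 1986; SIAM J. Control Optim. 25 (1987). Section and equation numbers refer to the report.

[2] J. N. Tsitsiklis, "Problems in Decentralized Decision Making and Computation," Ph.D. thesis, M.I.T., 1984.

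[3] P. Bianchi, G. Fort and W. Hachem, "Performance of a distributed stochastic approximation algorithm," arXiv:1203.1505.

[4] L. Versini, P. Mangold and A. Dieuleveut, "Tight analysis of decentralized SGD: a Markov chain perspective," arXiv:2601.07021.

[5] P. Dupuis and H. J. Kushner, "Stochastic approximations via large deviations: asymptotic properties," SIAM J. Control Optim. 23 (1985).

[6] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, "The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations," arXiv:2503.16398.

[7] D. Bajović, J. Xavier, J. M. F. Moura and B. Sinopoli, "Consensus and products of random stochastic matrices: exact rate for convergence in probability," arXiv:1202.6389.

[8] D. Bajović, "Inaccuracy rates for distributed inference over random networks with applications to social learning," arXiv:2208.05236.

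[9] N. Berglund, B. Fernandez and B. Gentz, "Metastability in interacting nonlinear stochastic differential equations I," Nonlinearity 20 (2007).

[10] H. Ishii and H. Kori, "Degree heterogeneity shapes escape mechanisms in networks of diffusively coupled bistable elements," arXiv:2602.24039.

[11] M. Hasler, V. Belykh and I. Belykh, "Dynamics of stochastically blinking systems. Part II: Asymptotic properties," SIAM J. Appl. Dyn. Syst. 12 (2013).

[12] A. Montanari and A. Saberi, "Convergence to equilibrium in local interaction games and Ising models," arXiv:0812.0198.

[13] E. G. Mishchenko and P. F. Pshenichka, "Reversible temperature exchange upon thermal contact," Amer. J. Phys. 85 (2017).

[14] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," Automatica 49 (2013).

[15] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," Combinatorica 11 (1991).

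[16] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," SIAM J. Appl. Math. 36 (1979).
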